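# PRISM: Additive Approximation of Slope-Bounded Joint Alignment on Grids in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Inter-dependent time series can be aligned jointly by graphical time warping (GTW), which reduces the task to a minimum cut. For $N$ pairs of series of length $T$, the graph has order $NT^2$ nodes, while the data contain only order $NT$ samples. Thus even a linear-time max-flow algorithm is $T$ times slower than reading the data. In this report, we show that this factor can be almost entirely removed if a small error per sample is allowed. We present PRIced faces with SaMpled evaluation (PRISM), a randomized algorithm that never builds the graph. It applies when the series are arranged on a grid of any fixed dimension, the matching costs lie in $[0,1]$, and the coupling strength is a positive constant. For all fixed $\varepsilon,\eta>0$ and $\rho$, it runs in time $O(NT^{1+\eta})$. The expected objective of its output is at most $\varepsilon NT$ above that of the best joint alignment whose horizontal and vertical runs have length at most $\rho$. No metric, smoothness or noise assumption is made on the costs. The result follows from a general theorem on submodular grid energies with bounded data terms and total-variation-like regularization.

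## 1 Introduction

Alignment is usually the first step in comparing time series. Dynamic time warping (DTW) [3] aligns one pair of length $T$ in time $O(T^2)$. In many applications the pairs are not independent: neighboring pixels of a movie, or neighboring rows of a stereo pair, have similar warping functions. GTW [2] models this by penalizing the area between neighboring warping paths, and finds the optimum by a minimum cut.

The obstacle to using GTW is the size of its graph. BILCO [1] obtains large practical savings by combining dynamic programming, push-relabel and a good initialization, but it still stores all $\Theta(NT^2)$ nodes. Max-flow can now be computed in time close to the size of the graph [4, 5], so faster flow algorithms cannot improve the exponent of $T$. Moreover, exact DTW needs essentially quadratic time under the strong exponential time hypothesis [6, 7]. It remains to ask whether a provably near-optimal joint alignment can be found in time close to the size of the *data*.

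For a single pair of strings, there has been striking progress. Andoni, Krauthgamer and Onak [8] introduced a sampled hierarchy of shifts. Mao and Rubinstein [9] used the near-straightness of an alignment at most scales to obtain approximation schemes in time $T^2/2^{\log^{\Omega(1)}T}$. A recent preprint of OpenAI [10] gives a $(1+\varepsilon)$-approximation of unit-cost edit distance in time $T^{1+o(1)}$. For arbitrary non-metric edit costs, any multiplicative approximation needs quadratically many cost queries [11].

These algorithms rely on the fact that a piece of one alignment meets the rest at two endpoints. A piece of a joint alignment meets the rest along a whole boundary surface, which must be matched accurately at every scale. Approximation schemes for planar labeling problems [12] do not resolve this. They read all the costs, and a pixel grid extended in time is not planar.

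In this paper, we use two properties of joint alignment. First, a near-optimal family of slope-bounded paths forms a Lipschitz surface, which is nearly affine on most cubes. Second, the objective is submodular. Random solutions on adjacent cubes can therefore be glued as soon as their *one-site marginals* agree, and the boundary surface never has to be enumerated.

PRISM has two strategies. (a) *Priced faces* describe a cube only by affine functions on its faces, and reconcile the remaining detail by prices that are updated in stages. (b) *Sampled evaluation* computes the value of a cube from accurate values of a few subcubes and crude values of the rest. The use of entropy-regularized stages and the counting of dependency paths follow the pattern of [10]. The new ingredient is the treatment of boundaries, which works in every fixed dimension.

To the best of our knowledge, this is the first worst-case guarantee of arbitrarily small error per sample for slope-bounded GTW on grids in time polynomially below the graph size. The result is asymptotic, and we report no experiments.

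## 2 Problem formulation

Each pair $p$ has a cost matrix $w_p\in[0,1]^{T\times T}$, any entry of which can be computed in constant time. A warping path $P_p$ goes from $(1,1)$ to $(T,T)$ by steps $(1,0)$, $(0,1)$ and $(1,1)$. Its cost is the sum of the entries it visits. The GTW objective is

$$\sum_{p} cost(P_p)+\kappa\sum_{(p,p')\in Neib} dist(P_p,P_{p'}),\tag{1}$$

where $dist$ is the area between two paths. We assume that the $N$ pairs form a box in $\mathbb Z^{d-1}$, with any side lengths, and that $Neib$ is its set of grid edges. Stereo has $d=2$, a movie has $d=3$, and a volumetric movie has $d=4$.

A path is *$\rho$-regular* if it has no more than $\rho$ consecutive horizontal steps and no more than $\rho$ consecutive vertical steps. This is a slope constraint of the kind introduced in [3]. Let $OPT_\rho$ be the minimum of (1) over $\rho$-regular paths.

**Theorem 1:** Fix integers $d\ge2$, $\rho\ge1$ and rationals $\kappa,\varepsilon,\eta>0$. For costs in $[0,1]$ and a grid neighbor structure, a randomized algorithm outputs, in time $O(NT^{1+\eta})$, warping paths whose expected objective is at most $OPT_\rho+\varepsilon NT$.

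The output paths are valid warping paths, but need not be $\rho$-regular. Since (1) can be evaluated in time $O(NT)$, repetition turns the expectation into a high-probability bound. If noise makes $OPT_\rho=\Omega(NT)$, the error is a factor $1+O(\varepsilon)$.

We derive Theorem 1 from a more general statement. A *grid energy* assigns to an integer labeling $h$ of a box $B\subset\mathbb Z^d$ the value

$$E_B(h)=\sum_{x\in B}\psi_x(h(x))+\sum_{\text{edges }xy\text{ in }B}\psi_{xy}(h(x),h(y)).$$

We require constants $\Lambda,c_1,\dots,c_d>0$ such that:

- $0\le\psi_x\le\Lambda$;
- each $\psi_{xy}$ is nonnegative and submodular on $\mathbb Z^2$;
- $\big|\psi_{xy}(a,b)-c_j|a-b|\big|\le\Lambda$ for edges in direction $j$.

All these numbers are rationals with a fixed denominator, and each term is computable in constant time.

A *cube* of side $s$ is $Q=x_Q+[0,s]^d$, where $s$ is a power of two and $x_Q\in s\mathbb Z^d$. Its sites are $x_Q+\{0,\dots,s-1\}^d$. The sites of a face $f$ are the $s^{d-1}$ sites nearest to it. A function on $f$ is evaluated at such a site by orthogonal projection. Write $c_f=c_j$ if $f$ is normal to direction $j$. For boundary data $g$, given on each face, put

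$$cost_Q(h;g)=s^{-d}\Big(E_Q(h)+\sum_f c_f\sum_{x\in f}|h(x)-g(x)|\Big),\qquad opt(Q,g)=\min_h cost_Q(h;g).$$

If $g$ is defined on all of $Q$, and $Q$ is divided into cubes $Q'$ of side $s'$, the triangle inequality gives

$$cost_Q(h;g)\le\operatorname{avg}_{Q'}cost_{Q'}(h;g)+d\Lambda/s'.\tag{2}$$

**Theorem 2:** Fix $d\ge2$, $\Lambda$, the $c_j$, and $\varepsilon,\eta>0$. For a grid energy on a cube $Q$ of side $n$, a randomized algorithm defines a labeling $h$ with $\mathbb E\,cost_Q(h;0)\le opt(Q,0)+\varepsilon$. It computes $h$ on any box $S\subseteq Q$ in time $O(n^\eta\sum_{Q'}side(Q'))$, where the sum is over cubes $Q'\subseteq Q$ with a site in $S$. In particular, it computes all of $h$ in time $O(n^{d+\eta})$.

The following lemma connects the two problems.

**Lemma 1:** Suppose that the costs have a fixed denominator. There is a grid energy on the sites $(p,t)$, $t\in\mathbb Z$, whose constants depend only on $d,\kappa,\rho$, with the following properties.

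(a) Any labeling of the times $0\le t\le2T-2$ can be converted in time $O(NT)$ into warping paths whose objective is at most its energy.

(b) Any family of $\rho$-regular paths has a labeling of all times whose energy equals its objective. Its labels are $O(T)$ in absolute value for $0\le t\le 2T-2$, and $O(1)$ elsewhere.

## 3 Method

PRISM works in a constant number of rounds. A round receives a cube $Q$ of side $r$ with Lipschitz boundary data $g$, and finds good boundary data for much smaller cubes. Sections 3.1 and 3.2 describe the two strategies, Section 3.3 combines them, and Section 3.4 bounds time and memory. Proofs are in the supplementary.

Lipschitz constants refer to the $\ell_1$ norm. We compare the algorithm with the labeling given by the next lemma.

**Lemma 2:** For all $\lambda_0,\varepsilon'>0$ there is an integer $\lambda\ge\lambda_0$ with the following property. If $g$ is $\lambda_0$-Lipschitz on $Q$, some $\lambda$-Lipschitz labeling $h^*$ satisfies $|h^*-g|=O(r)$ and $cost_Q(h^*;g)\le opt(Q,g)+\varepsilon'$.

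Fix such a $\lambda$ and a constant $0<\eta<1/10$. Implied constants may depend on all fixed parameters, $o(1)$ refers to $r\to\infty$, and $\log$ has base two. Put

$$D=\log r,\quad M=2^{\lfloor0.1\log D\rfloor},\quad H=\lceil\log^4D\rceil,\quad K=M^H,\quad L=2^{\lceil\sqrt{\log D}\rceil}.$$

Choose an offset $o$ uniformly from $\{0,\dots,\log K-1\}$. The cubes of *level* $j$ have side

$$r_j=2^{\lfloor(1-2\eta)D\rfloor-o}K^{-j},\qquad 0\le j\le J,$$

where $J$ is determined by $K\le r_J<K^2$. Finally, put

$$\theta=1/M,\qquad\tau=8L^2\theta,\qquad\gamma=1/(J\lceil\log D\rceil),\qquad R=\lceil J/\log^2D\rceil.$$

Thus $\log K=\Theta(\log^5D)$ and $J=\Theta(D/\log K)$. There will be $R$ stages. It is essential that there are far fewer stages than levels.

### 3.1 Priced faces

#### 3.1.1 The basic unit is a cube with affine faces

An affine function on a cube or face of side $s$ is *admissible* if its slopes lie in $\frac1D\mathbb Z\cap[-\lambda,\lambda]$ and its values at the vertices lie in $\frac sD\mathbb Z$. Let $C$ be a sufficiently large constant.

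A *face state* is a pair $\pi=(\sigma,\beta)$, with $\sigma$ admissible on that face and $\beta\in\frac1D\mathbb Z\cap[0,C]$. The number $\beta$ limits the deviation from $\sigma$.

A *state* $a$ of a cube of side $s$ consists of a face state $(\sigma_f,\beta_f)$ for each face and a flag, either *flat* or *rough*. All values of the $\sigma_f$ must lie in an interval of length $Cs$. We write $\beta(a)=\sum_f\beta_f$, and $opt(B,a)$ for the optimum on the cube $B$ with boundary data $(\sigma_f)$.

States are organized in a forest. A root is a level-0 cube with a state whose values are within $Cr$ of $g(x_Q)$. Consider a node $v$ with cube $B$, side $s$ and state $a_v$. Its children are the pairs $(i,a)$, where $i$ is one of the $K^d$ subcubes of $B$ at the next level, and $a$ is a state of $i$ with values within $Cs$ of those of $a_v$. Children of different nodes are distinct. Each subcube has $KD^{O(1)}\le K^2$ such states, and at most $D^{O(1)}$ of them contain a given face state.

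Two kinds of nodes are *terminal* and have no children. A node of level $J$ is a *leaf*. Any other node is *abandoned* if more than $D^{0.9}$ of its ancestors, itself included, are rough.

#### 3.1.2 Only one-site marginals need to agree

Let $W(Y,Y')=\int|\Pr(Y>z)-\Pr(Y'>z)|\,dz$ be the Wasserstein distance. All random labelings have finite support.

**Lemma 3:** Let a cube $B$ be divided into cubes $B_i$ with random labelings $h_i$. Choose one uniform $\omega\in(0,1)$, and for $x\in B_i$ let $h(x)$ be the $\omega$-quantile of $h_i(x)$. Then

$$\mathbb E\,E_B(h)\le\sum_i\mathbb E\,E_{B_i}(h_i)+\sum_{xy}\big(c_jW(h(x),h(y))+\Lambda\big),$$

where the last sum is over edges joining different $B_i$, and $j$ is the direction of the edge.

We record marginals as follows. The *profile* of a real random variable $Y$ is the function $[Y](z)=\Pr(Y>z)-\mathbf 1\{z<0\}$. For functions $\nu_f(x,z)$ and $\phi_f(x,z)$ of a site $x\in f$ and a real $z$, put

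$$\langle\phi_f,\nu_f\rangle=c_f\operatorname{avg}_x\int\phi_f\nu_f\,dz,\qquad\|\nu_f\|=c_f\operatorname{avg}_x\int|\nu_f|\,dz.$$

For tuples $\nu=(\nu_f)$, these quantities are summed over the faces. We also use the Hilbert norm

$$\|\nu\|_*^2=C'\lceil\log D\rceil\sum_f\operatorname{avg}_x\int(|z|+1/D)\,\nu_f^2\,dz.$$

It is applied only to functions supported on $|z|=O(1)$. By Cauchy–Schwarz, we can choose the constant $C'$ so that $\|\nu\|\le\|\nu\|_*$ for these functions.

A *decision* $\mu$ at a nonterminal node $v$ gives each subcube $i$ a distribution $\mu_i$ on its states. Let $x$ be a site of a face $f$ of $B$, and let $i$ be the subcube containing it. Let $e\subset f$ be the corresponding face of $i$, and let $y$ be the least vertex of $e$. A state $a$ of $i$, with function $\sigma_e$ on $e$, has the offset

$$\zeta_f(x,a)=(\sigma_e(y)-\sigma_f(y))/s.$$

The *boundary profile* of $\mu$ is the linear function of $\mu$ given by $\nu(\mu)_f(x,\cdot)=\sum_a\mu_i(a)[\zeta_f(x,a)]$.

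#### 3.1.3 Plans give a crude value for flat cubes

Divide $B$ successively $H$ times, each time by a factor $M$ per side. The cubes of depth $H$ are the subcubes $i$. Those of smaller depth are called *inner*, and $u^+$ denotes the cube just above $u$.

A *plan* assigns a state $a_i$ to each subcube, and an admissible affine function $\ell_u$ to each inner cube $u$, with values within $Cs$ of those of $a_v$. On a cube $u$ of side $s_u$, define

$$jump_u(\ell,\ell')=\sum_f\frac{c_f}{s_u}\max_f|\ell-\ell'|,\qquad jump_u(\ell,a)=\sum_f\frac{c_f}{s_u}\max_f|\ell-\sigma_f|+6\beta(a).$$

The *jump cost* of a plan is

$$jump_B(\ell_B,a_v)+\sum_{t=1}^{H-1}\operatorname{avg}_{u\text{ of depth }t}jump_u(\ell_{u^+},\ell_u)+\operatorname{avg}_i jump_i(\ell_{i^+},a_i).$$

For a table $V$ of values on the children of $v$, let $F(V)$ be the minimum, over plans, of the jump cost plus $\operatorname{avg}_iV(i,a_i)$. This is an affine version of the shift tree of [8]. Its errors are too large to be paid at every level, but it is easy to sample.

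The set $X_v$ of *feasible* decisions is defined by three conditions:

1. Adjacent subcubes induce the same distribution on the state of their common face.
2. For each face $f$ of $B$, $c_f\operatorname{avg}_x\sum_a\mu_i(a)|\zeta_f(x,a)|\le\beta_f$. In particular, $\|\nu(\mu)_f\|\le\beta_f$.
3. If $v$ is flat, some random plan has marginals $\mu_i$ and expected jump cost at most $\theta$.

Consistent pair marginals on a tree always extend to a joint distribution. Hence $X_v$ is described by a linear program of size $K^{O(1)}$.

#### 3.1.4 Prices reconcile adjacent faces in stages

Put $\bar\mu_i(a)=\mu_i(a)+K^{-3}$. For a face state $\pi$ contained in $a$, put $\bar\mu_i(\pi)=\sum_{a'\ni\pi}\bar\mu_i(a')$ and $\bar\mu_i(a|\pi)=\bar\mu_i(a)/\bar\mu_i(\pi)$. Define

$$\Omega(\mu)=\operatorname{avg}_i\sum_a\bar\mu_i(a)\Big(\tau\ln\bar\mu_i(a)+\frac2\gamma\sum_{\pi\in a}\beta_\pi^2\ln\bar\mu_i(a|\pi)\Big)+\frac1\gamma\|\nu(\mu)\|_*^2.$$

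The middle term is a dilated entropy [19]. The Bregman divergence of $\Omega$ is

$$\Delta(\mu,\mu')=\operatorname{avg}_i\Big(\tau\,KL(\bar\mu_i\|\bar\mu'_i)+\frac2\gamma\sum_\pi\beta_\pi^2\,\bar\mu_i(\pi)\,KL\big(\bar\mu_i(\cdot|\pi)\,\|\,\bar\mu_i'(\cdot|\pi)\big)\Big)+\frac1\gamma\|\nu(\mu)-\nu(\mu')\|_*^2,\tag{3}$$

where $KL(y\|y')=\sum(y\ln(y/y')-y+y')$.

At stage $k=1,\dots,R$, each node has a price $\phi_k(v)$, a value $V_k(v)$ and a profile $\nu_k(v)$. A nonterminal node also has a decision $\mu_k(v)$, and $\nu_k(v)=\nu(\mu_k(v))$. We start from the zero vectors $\mu_0=0$ and $\nu_0=0$.

**Prices.** Roots have price zero. Let subcubes $i,i'$ of a node $v$ share a face $e$, and let $\pi$ be a state of $e$ that is available to both. Using the decision $\mu_k(v)$, put

$$u_k(\pi)=\sum_{a\ni\pi}\bar\mu_{k,i}(a|\pi)\,\nu_k(i,a)_e-\sum_{a\ni\pi}\bar\mu_{k,i'}(a|\pi)\,\nu_k(i',a)_e.$$

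At stage $k$, the children $(i,a)$ with $a\ni\pi$ receive the price $\operatorname{sign}u_{k-1}(\pi)$ on $e$. The children $(i',a)$ with $a\ni\pi$ receive its negative. All other prices are zero.

**Values.** Terminal nodes have $\nu_k=0$. The value of a leaf is the minimum of $cost_B(h;a_v)$ over labelings within $Cs$ of the values of $a_v$. This is a minimum cut of size $K^{O(1)}$ [16, 17]. An abandoned node has value $C_0$, a constant that bounds $opt(B,a)+6\beta(a)$ for all states. Such a constant exists because a constant labeling has cost $O(1)$. At any other node, put

$$G_k(\mu;V)=\operatorname{avg}_i\sum_a\mu_i(a)V(i,a)+\langle\phi_k(v),\nu(\mu)\rangle+\Delta(\mu,\mu_{k-1}(v)),$$

$$\Psi_k(V)=\min_{\mu\in X_v}G_k(\mu;V),\qquad V_k(v)=\min\{C_0,\,F(V_k),\,\Psi_k(V_k)\}.\tag{4}$$

On the right, $V_k$ is the table of the children's values. Each price term is $O(1)$, so $|V_k(v)|=O(J)\le D$.

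**Decisions.** Call $\mu\in X_v$ *$\delta$-stationary* for $V$ if $\nabla G_k(\mu;V)\cdot(\mu'-\mu)\ge-\delta$ for all $\mu'\in X_v$. The Bregman divergence of $G_k$ is $\Delta$, so this gives the three-point inequality [18]

$$G_k(\mu;V)\le G_k(\mu';V)-\Delta(\mu',\mu)+\delta\qquad(\mu'\in X_v).\tag{5}$$

The Hessian of $\Omega$ is bounded by $K^{O(1)}$. Therefore the Frank–Wolfe method finds such a point in time $(K(1+1/\delta))^{O(1)}$ [20].

The operation Commit$(v,k)$ estimates all the children's values to within $\gamma$, using Algorithm 1 below. It then takes $\mu_k(v)$ to be $\gamma$-stationary for these estimates. If $X_v$ is empty, we set $\Psi_k=\infty$ and $\mu_k=0$. Later stages use the committed decision as it stands, so no stability of the minimizer is needed.

Call a run *accurate* if every estimate has its requested precision. The next two lemmas say that the root values are achievable and nearly optimal.

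**Lemma 4:** In an accurate run, every root $(B,a)$ satisfies $opt(B,a)\le V_k(B,a)+\beta(a)+o(1)$ at every stage.

**Lemma 5:** The level-0 cubes $B$ have states $a_B^*$ that agree on common faces, whose face functions are within $O(r_0)$ of $h^*$, and that satisfy in every accurate run

$$\operatorname{avg}_B\Big(\min_kV_k(B,a_B^*)+\beta(a_B^*)\Big)\le r^{-d}E_Q(h^*)+err.$$

Here $err\ge0$ depends only on $h^*$ and the offset, and its mean over the offset is $o(1)$.

### 3.2 Sampled evaluation

At a flat node, $\Psi_k\ge F-2\theta$. So $F$ determines the value when only a crude estimate is wanted. When a fine estimate is wanted, the term $\tau KL$ in (3) makes $\Psi_k$ nearly linear around a crude table. The choice of $\tau$ leaves no gap between these two cases.

In both cases, the crude table serves as a control variate, as in multilevel Monte Carlo [21]. For a fixed table on the children, $F$ is computed by the recursion

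$$F_i(\ell)=\min_a\big(jump_i(\ell,a)+V(i,a)\big),\qquad F_u(\ell)=\min_{\ell'}\big(jump_u(\ell,\ell')+\operatorname{avg}_{w:\,w^+=u}F_w(\ell')\big),\tag{6}$$

with $jump_B(\ell',a_v)$ in place of the jump at the top.

**Algorithm 1** Estimate$(v,k,\delta)$

1. If $\delta\ge D$, return $0$. If $v$ is terminal, return its value.
2. If $v$ is rough, estimate all children to within $\delta/2$. Evaluate (4) on these estimates to within $\delta/2$, and return the result.
3. Otherwise, estimate all children to within $L\delta$, obtaining a table $P$. Compute all values $F^P_u$ of (6) for $P$, and a $(\delta/8)$-stationary decision $\hat\mu$ for $P$.
4. Repeat the following $D^2$ times, and return the median result. Here $m=L^3$. Whenever a subcube $i$ is sampled, estimate all children $(i,a)$ to within $\delta/4$, obtaining $\hat V(i,\cdot)$.
   - Compute $\hat F$ by (6), starting from the top and using $\hat V$ at the bottom. At each inner cube reached, draw $m$ of the cubes just below it, uniformly and independently. Replace the average in (6) by $\operatorname{avg}_wF^P_w(\ell')$ plus the sample mean of $\hat F_w(\ell')-F_w^P(\ell')$.
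   - Draw $m$ subcubes $i$ uniformly and independently. Let $\hat\Psi$ be $G_k(\hat\mu;P)$ plus the sample mean of $\sum_a\hat\mu_i(a)(\hat V-P)(i,a)$. If $X_v$ is empty, let $\hat\Psi=\infty$.
   - Clip $\hat\Psi$ to $[\hat F-2\theta,\hat F]$, and take the minimum with $C_0$.

Each Commit has its own random bits. This defines all decisions, stage by stage, throughout the forest. The algorithm executes a Commit only when its result is first needed, and stores that result. Its output therefore has the same distribution as if every Commit had been executed.

**Lemma 6:** With probability $1-o(1)$, the run is accurate. This includes the commits that are never executed, and the root estimates in Section 3.3.

### 3.3 Priced faces with sampled evaluation

One round on $(Q,g)$ has three steps.

- **Evaluate.** For every root, compute $U(B,a)=\min_k\text{Estimate}((B,a),k,\gamma)+\beta(a)$.
- **Combine.** Choose distributions $\mu_B$ on the root states of each level-0 cube, with equal marginals on common faces, to minimize
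$$\operatorname{avg}_B\mathbb E_{a\sim\mu_B}U(B,a)+\frac{r_0^{d-1}}{r^d}\sum_{e\subset\partial Q}c_e\,\mathbb E|\sigma_e(y_e)-g(y_e)|.\tag{7}$$
Here $e$ ranges over level-0 faces, and $y_e$ is the least vertex of $e$. This is a linear program.
- **Round.** For $a\sim\mu_B$, let $Z_B$ be the least value of its face functions, rounded down. Choose one uniform $\omega$, and let $z_B$ be the $\omega$-quantile of $Z_B$. Give each level-0 vertex the value $z_B$ of one cube containing it, and interpolate multilinearly. Output this function $g'$ and the division of $Q$ into cubes $Q'$ of side $r'=2^{\lceil\log D\rceil}r_0$.

For large $r$, we have $r^{1-3\eta}\le r_0\le r'\le r^{1-\eta}$.

**Lemma 7:** The function $g'$ is always $O(1)$-Lipschitz, and

$$\mathbb E\Big[\operatorname{avg}_{Q'}opt(Q',g')+r^{-d}\sum_{f\text{ of }Q}c_f\sum_{x\in f}|g(x)-g'(x)|\Big]\le opt(Q,g)+\varepsilon'+o(1).$$

PRISM applies such rounds recursively until the side is at most $n^\eta$. It solves the remaining small cubes by minimum cuts.

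### 3.4 Complexity and memory usage

A sampled step visits only $K^{o(1)}$ subcubes, each with $K^{1+o(1)}$ states. Other steps may visit all subcubes, but only $o(J)$ of them occur along any chain of calls.

**Lemma 8:** One root estimate, including all the commits it triggers, takes time $r^{1+o(1)}$. One round takes time $r^{1+O(\eta)}$, where the constant in the exponent depends only on $d$.

Memory is bounded by the running time. Theorem 1 therefore needs only $O(NT^{1+\eta})$ words, compared with $\Theta(NT^2)$ for the GTW graph.

## 4 Conclusion and discussion

For bounded costs, constant coupling and slope-bounded comparison paths, joint alignment on a grid can be approximated to any fixed error per sample in almost the time needed to read the data. Each round supplies an initialization for smaller problems and loses almost nothing by committing to it. In this sense, a coarse initialization can be made reliable even when the signals have no coarse structure.

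The constants are enormous, and PRISM is not a practical replacement for BILCO. Three questions remain open here: whether the slope restriction can be removed, whether the result holds for arbitrary neighbor graphs, and whether the dependence on $1/\varepsilon$ can be made polynomial.

# Supplementary: proofs

## A.1 A smoothing operation

Fix $\lambda>A\ge0$ and a real sequence $(y_t)$. A *move at $t$* adds $\frac12(y_{t+1}-y_t-\lambda)_+$ to $y_t$ and subtracts the same amount from $y_{t+1}$.

Let $S_t$ be the prefix sums of $y_t-\lambda t$. The move replaces $S_t$ by $\max(S_t,(S_{t-1}+S_{t+1})/2)$. Cyclic moves therefore converge to the least concave majorant of $S$. The limit is an isotonic regression [22], which can be computed in linear time, and all its increments are at most $\lambda$.

Next apply the mirror-image moves to increments below $-\lambda$. Such a move raises one increment to $-\lambda$ and lowers its neighbors, so the upper bound is preserved. We call the resulting $\lambda$-Lipschitz sequence the *smoothing* of $y$. It has three properties.

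**(S1)** Smoothing does not increase the $\ell_1$ or $\ell_\infty$ distance between two sequences, and it fixes $\lambda$-Lipschitz sequences.

Indeed, the signed amount moved is a nondecreasing $\frac12$-Lipschitz function of the increment. Applying the same move to both sequences thus moves two entries of their difference toward each other.

**(S2)** For any reals $g_-,g_+$, smoothing does not increase $|g_--y_{first}|+\sum_t|y_{t+1}-y_t|+|y_{last}-g_+|$.

Indeed, a move of size $\delta$ lowers one term by $2\delta$, and raises two others by at most $\delta$ each.

**(S3)** At most $\frac{2}{\lambda-A}\sum_t(|y_{t+1}-y_t|-A)_+$ entries change.

To see this, give each edge the potential $(|y_{t+1}-y_t|-A)_+$. Once the edge has had a nonzero move, use instead the maximum of this number and $\lambda-A$. As in (S2), the total potential never increases. This bounds the number of edges that ever move, and each has two endpoints.

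## A.2 Proof of Lemma 1

Give the cell $(i,j)$ the coordinates $t=i+j-2$ and $z=j-i$. A path becomes a height sequence $z(t)$, $0\le t\le2T-2$, that vanishes at both ends. If $t+z(t)$ is even, the path visits a cell. If it is odd, the path is at the midpoint of a diagonal step.

Call a sequence *valid* if its increments lie in $\{-1,0,1\}$ and both increments next to a midpoint are zero. Paths are exactly the valid sequences that vanish at both ends. Raising $z(t)$ by one sweeps one triangle of the DTW graph, so

$$dist(P_p,P_{p'})=\tfrac12\sum_t|z_p(t)-z_{p'}(t)|.$$

Put $q=4(\rho+1)$. Define a nondecreasing map $Z_t:\mathbb Z\to\mathbb Z$ as follows. If $y=qz$ with $t+z$ odd, let $Z_t(y)=z$. Otherwise let $Z_t(y)$ be the unique $z$ with $t+z$ even and $|y-qz|<q$. The energy has three kinds of terms.

- For $0\le t\le2T-2$, put $z=Z_t(h(p,t))$. The unary term is $1$ if $|z|>\min(t,2T-2-t)$. Otherwise it is the cost of the cell $(t,z)$, or $0$ at a midpoint. At other times it is $0$.
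- An edge between neighboring series, with labels $y,y'$, costs $\frac\kappa2|Z_t(y)-Z_t(y')|$. This is within $\kappa$ of $\frac\kappa{2q}|y-y'|$.
- A time edge costs $c_d(|y-y'|-(q-2))_+$, where $c_d=2(1+6d\kappa)$.

Convex functions of a difference are submodular, also after a nondecreasing change of labels. So this is a grid energy.

(a) Smooth each series in time with $\lambda=q-1$ and $A=q-2$, and round down. By (S1), smoothing does not increase the sum of $|y-y'|$ over edges between series. Hence the unary and between-series terms together rise by at most $1+6d\kappa$ per changed site. By (S3), the original time terms pay for this.

Consecutive labels now differ by at most $q-1$, and we claim that the heights $Z_t(h(p,t))$ are valid. If a label is a midpoint value $qz$, the adjacent labels lie strictly between $q(z-1)$ and $q(z+1)$, so their height is $z$. Two consecutive cell heights differ by an odd number smaller than 3 in absolute value. This proves the claim.

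Finally, clip the heights to $\pm\min(t,2T-2-t)$. These bounds are cell heights, so every surviving midpoint lies strictly between them and keeps its two neighbors. The result is therefore a path. Clipping increases no area, and each clipped site was already charged $1$.

(b) Extend each path by $z(t)=0$ to all times. Put $lo(t)=qz(t)-q/2$ and $hi(t)=qz(t)+q/2$ at cells, and $lo(t)=hi(t)=qz(t)$ at midpoints.

Let $u=|t-t'|\ge1$. Regularity gives $z(t')-z(t)\le u-\lfloor u/(\rho+1)\rfloor$. We also have $lo(t')-hi(t)\le q(u-1)$, because either both points are cells or an increment next to one of them is zero. Thus

$$lo(t')-hi(t)\le q\big(u-\max(1,\lfloor u/(\rho+1)\rfloor)\big)\le(q-2)u.$$

The function $h(t)=\min_{t'}(hi(t')+(q-2)|t-t'|)$ is therefore $(q-2)$-Lipschitz and lies between $lo$ and $hi$. It has the prescribed heights and pays no time terms. ∎

## A.3 Proof of Lemma 2

Let $h$ be optimal. Comparison with $\lfloor g\rfloor$ shows that $cost_Q(h;g)$ is bounded by a constant independent of $\lambda$. So the total variation of $h$ is $O(r^d)$, with a constant independent of $\lambda$.

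Smooth all lines in direction 1, then all lines in direction 2, and so on, with $A=0$. By (S1), each pass preserves the Lipschitz bounds already obtained. By (S1) and (S2), no pass increases the sum of the $c_j$-weighted total variation and the boundary terms. Here we use that $g$ is $\lambda$-Lipschitz along each face.

By (S3), only $O(r^d/\lambda)$ sites change. Round them down to obtain $h^*$. Each term of the energy is within $\Lambda$ of its total-variation part, so the cost rises by $O(1/\lambda)$. This is at most $\varepsilon'$ for large $\lambda$.

Since the cost is bounded, some boundary site has $|h^*-g|=O(r)$. The Lipschitz bounds extend this to all sites. ∎

## A.4 Proof of Lemma 3

This is the standard quantile rounding of submodular functions [15]. Consider any coupling of two labels that gives positive mass to $(a,b')$ and $(a',b)$, with $a<a'$ and $b<b'$. Moving equal mass from these pairs to $(a,b)$ and $(a',b')$ does not increase the expectation of a submodular term. Hence the quantile coupling minimizes that expectation among couplings with the given marginals.

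This handles edges inside each $B_i$, and unary terms keep their expectations. On the remaining edges, use $\psi_{xy}\le c_j|h(x)-h(y)|+\Lambda$. Under the quantile coupling, $\mathbb E|h(x)-h(y)|=W(h(x),h(y))$. ∎

## A.5 Proof of Lemma 4

Let $v$ have cube $B$ and side $s$. For a random labeling $h$ of $B$, put $\nu^h_f(x,\cdot)=[(h(x)-\sigma_f(x))/s]$. Define

$$val(v,\nu)=\inf_h\big(s^{-d}\,\mathbb E\,E_B(h)+\|\nu^h-\nu\|\big).$$

This is 1-Lipschitz in $\nu$, and $val(v,0)=opt(B,a_v)$. We prove, from the leaves upward, that at level $j$

$$val(v,\nu_k)+\langle\phi_k,\nu_k\rangle+2\|\nu_k-\nu_{k-1}\|\le V_k(v)+S_j,\tag{8}$$

where $S_J=0$ and $S_j=S_{j+1}+O(\gamma)$. This proves the lemma, because roots have $\phi_k=0$ and $J\gamma=o(1)$.

Always $\|\nu_k\|\le\beta(a_v)$ and $|\phi_k|\le1$. So the left side of (8) lies between $opt(B,a_v)-2\beta(a_v)$ and $opt(B,a_v)+6\beta(a_v)$. This settles the case $V_k(v)=C_0$. At a leaf, $\nu_k=0$ and (8) is immediate. Two cases remain.

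**The minimum in (4) is $F(V_k)$.** Take an optimal plan. Changing boundary data changes $opt$ by at most the corresponding jump without its $\beta$ term. Applying (2) at each depth gives

$$opt(B,a_v)+6\beta(a_v)\le\text{jump cost}+\operatorname{avg}_i\big(opt(i,a_i)-6\beta(a_i)\big)+O(H/K).$$

By induction, $opt(i,a_i)-2\beta(a_i)\le V_k(i,a_i)+S_{j+1}$. Since $H/K\le\gamma$, (8) follows.

**The minimum in (4) is $\Psi_k(V_k)$.** Write $\mu=\mu_k(v)$ and $s'=s/K$. By (5) and accuracy, $G_k(\mu;V_k)\le\Psi_k(V_k)+3\gamma$.

For each child, take a random labeling $h_{i,a}$ that attains $val((i,a),\nu_k(i,a))$ to within $1/K$. Mix these according to $\mu_i$ to obtain $h_i$, and apply Lemma 3. For a site $x$ of a face $e$ of $i$, compare the function $y\mapsto\Pr(h_i(x)>y)$ with

$$y\mapsto\sum_a\mu_i(a)\Big(\mathbf 1\{y<\sigma_e(x)\}+\nu_k(i,a)_e\big(x,(y-\sigma_e(x))/s'\big)\Big),\tag{9}$$

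where $\sigma_e$ is taken from $a$. Their $L^1$ distances, weighted by $c_es^{-d}$ and summed, are at most $\operatorname{avg}_i\sum_a\mu_i(a)\|\nu^{h_{i,a}}-\nu_k(i,a)\|$. This amount is already included in the children's $val$.

On a face shared by $i$ and $i'$, the indicator parts of (9) agree, by the first feasibility condition. On a face of $B$, the function (9) is within $O(s')$, on average over $x$, of the tail function of $\sigma_f(x)+s\zeta_f(x,a)$ with $a\sim\mu_i$. These boundary errors and the terms $\Lambda$ in Lemma 3 contribute $O(1/K)$.

Let $\mu(\pi)$ be the common probability of a state $\pi$ of a shared face. Replacing $\mu_i(a)$ by $\mu(\pi)\bar\mu_i(a|\pi)$ changes $\mu_i$ by at most $2K^{-3}K^2$ in $\ell_1$. We conclude that

$$val(v,\nu_k)\le\operatorname{avg}_i\sum_a\mu_i(a)\,val((i,a),\nu_k(i,a))+K^{-d}\sum_\pi\mu(\pi)\|u_k(\pi)\|+O(1/K),\tag{10}$$

where $\pi$ ranges over the states of all shared faces. Pointwise comparison gives

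$$\|u_k\|\le\langle\operatorname{sign}u_{k-1},u_k\rangle+2\|u_k-u_{k-1}\|.$$

The first term yields exactly the children's price terms. Each side $i$ of the face contributes to the second term at most

$$2\sum_a\bar\mu_{k,i}(a|\pi)\,\|\nu_k(i,a)_e-\nu_{k-1}(i,a)_e\|+2\beta_\pi\|\bar\mu_{k,i}(\cdot|\pi)-\bar\mu_{k-1,i}(\cdot|\pi)\|_1.$$

The first part is covered by the last term on the left of (8) for the children. By $2y\le\gamma+y^2/\gamma$ and Pinsker's inequality, the second part is at most

$$\gamma+\frac2\gamma\beta_\pi^2\,KL\big(\bar\mu_{k,i}(\cdot|\pi)\,\|\,\bar\mu_{k-1,i}(\cdot|\pi)\big).$$

Similarly, at $v$ itself, $2\|\nu_k-\nu_{k-1}\|\le\gamma+\|\nu_k-\nu_{k-1}\|_*^2/\gamma$.

Insert these bounds in (10), and change the weights back to $\mu_i(a)$ at a cost $O(1/K)$. Then apply (8) to the children and compare with (3), using $\mu(\pi)\le\bar\mu_i(\pi)$. The left side of (8) is at most $G_k(\mu;V_k)+S_{j+1}+O(\gamma)$, as required. ∎

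## A.6 Proof of Lemma 5

**Affine approximation.** Extend $h^*$ to a $\lambda$-Lipschitz function on $\mathbb R^d$. For a dyadic cube $B$ of side $s$, let $A_B$ be its best affine approximation in $L^2(B)$, and put

$$b(B)=s^{-1}\big(\operatorname{avg}_B|h^*-A_B|^2\big)^{1/2}.$$

Dorronsoro's theorem ([13]; see [14] for the dyadic form) states that $\sum_{B\subseteq Q}b(B)^2|B|\le C_d\lambda^2|Q|$. The sum is over all dyadic subcubes, and $C_d$ depends only on $d$.

Each slope of $A_B$ is a weighted average of difference quotients of $h^*$, so it lies in $[-\lambda,\lambda]$. Define

$$\alpha(B)^2=D^{-2}+\sum_{t\ge0}2^{-t/2}\operatorname{avg}_{B'\subseteq B,\ side(B')=2^{-t}s}b(B')^2.$$

Then $\alpha(B)=O(1)$, and the sum of $\operatorname{avg}\alpha^2$ over the $D+1$ scales $1,2,\dots,r$ is $O(1)$. Each scale is a level with probability at most $1/\log K$. Hence

$$\sum_{\text{scales}}\operatorname{avg}\alpha=O(\sqrt D),\qquad\mathbb E\,\Sigma=O(1/\log K),\quad\text{where }\Sigma=\sum_{\text{levels}}\operatorname{avg}\alpha^2.\tag{11}$$

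Let $B'\subset B$ have half the side of $B$. Then $A_{B'}-A_B$ is the affine projection of $h^*-A_B$ on $B'$. Norms on affine functions are equivalent, so $\max_{B'}|A_{B'}-A_B|=O(s\,b(B))$. Along a chain $B=B_0\supset B_1\supset\cdots$ shrinking to a point $x$, this gives

$$|h^*(x)-A_B(x)|^2=O\Big(s\sum_t2^{-t}b(B_t)\Big)^2=O\Big(s^2\sum_t2^{-3t/2}b(B_t)^2\Big).$$

The cubes at depth $t$ that touch a given face form a fraction $2^{-t}$ of all cubes at that depth. So the root mean square of $h^*-A_B$ on each face is $O(s\alpha(B))$.

Round $A_B$ to an admissible function $\ell_B^*$, with error $O(s/D)$. The same face bound holds for $\ell_B^*$. Stopping the chain at the subcubes $u$ of side $s/M$ also gives $\operatorname{avg}_u jump_u(\ell_B^*,\ell_u^*)=O(M\alpha(B))$.

**Comparison states.** For each face $f$ at each level, choose one adjacent cube $B_f\subseteq Q$ of that level. Let $\sigma_f^*$ be the restriction of $\ell^*_{B_f}$ to $f$. Let $\beta_f^*$ be a large constant times $\alpha(B_f)$, rounded up to a multiple of $1/D$. This defines states that agree on common faces, once we specify their flags.

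The states and the functions $\ell_u^*$ form a plan at every cube of level less than $J$. Flag the cube as rough exactly when this plan has jump cost greater than $\theta$. Cubes of level $J$ are flat. For large $C$, all the range restrictions of Section 3.1 hold.

Let $\mu^*$ be the decision that selects the comparison states. A face function of the next level is within $O(s/K)$ of $h^*$. Therefore the offsets of $\mu^*$ have root mean square $O(\alpha(B_f))$ on $f$. It follows that $\mu^*$ is feasible, and that $\|\nu(\mu^*)\|_*^2=O(\log D)\,\beta(a_v^*)^2$.

A face state belongs to only $D^{O(1)}$ states, so (3) gives

$$\Delta(\mu^*,0)=O\Big(\tau\log K+\frac{\log D}\gamma\big(\beta(a_v^*)^2+\operatorname{avg}_i\beta(a_i^*)^2\big)\Big).\tag{12}$$

Both $\ell_B^*$ and $\sigma_f^*$ approximate $h^*$ on a face $f$ of $B$. Hence $jump_B(\ell_B^*,a_B^*)=O(\alpha(B)+\beta(a_B^*))$. By (11), the average jump costs of the comparison plans sum over the levels to $O(M\sqrt D)$. A uniformly random point thus lies in $O(M\sqrt D/\theta)=O(D^{0.7})$ rough cubes on average. By Markov's inequality, abandoned comparison nodes cover a fraction $O(D^{-0.2})$ of $Q$.

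**Telescoping.** At a comparison node $v$, put $\nu_v^*=0$ if it is a leaf. Otherwise put $\nu_v^*=\nu(\mu^*)$, even if $v$ is abandoned. Define

$$Y(v)=\sum_{k=1}^R\big(V_k(v)-\langle\phi_k(v),\nu_v^*\rangle\big).$$

Adjacent comparison children have the same face state and the same $\nu^*$ on their common face, and they receive opposite prices there. Their price terms therefore sum to zero. At a nonterminal comparison node, (4), (5) and accuracy give

$$V_k(v)\le\operatorname{avg}_iV_k(i,a_i^*)+\langle\phi_k(v),\nu_v^*\rangle+\Delta(\mu^*,\mu_{k-1})-\Delta(\mu^*,\mu_k)+3\gamma.$$

Summing over $k$ yields $Y(v)\le\operatorname{avg}_iY(i,a_i^*)+\Delta(\mu^*,0)+3R\gamma$.

At an abandoned node, $Y(v)=O(R)$. At a leaf, $Y(v)/R\le s^{-d}E_B(h^*)+O(\beta(a_v^*))$. The average of $\beta(a^*)$ over any level is $O(\sqrt\Sigma)$. Roots have no prices, so $\min_kV_k(v)\le Y(v)/R$ there. Summing over the levels with (12) proves the lemma with

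$$err=O\Big(\sqrt\Sigma+D^{-0.2}+J\gamma+\frac{J\tau\log K}R+\frac{\Sigma\log D}{\gamma R}\Big).$$

The fourth term is $D^{-0.1+o(1)}$. By (11), the last term has mean $O(\log^4D/\log K)=o(1)$, and the other terms also have mean $o(1)$. ∎

## A.7 Proof of Lemma 6

Condition on the decisions of all earlier stages, so that $V=V_k$ is fixed. Formula (4) is 1-Lipschitz in the maximum norm of the table. So steps 1 and 2 are accurate whenever their subcalls are.

Let $v$ be flat. For $\mu\in X_v$, the third feasibility condition gives $F(V)\le\theta+\operatorname{avg}_i\sum_a\mu_i(a)V(i,a)$. It also gives $\beta(a_v)\le\theta$, which bounds the price term. Hence $\Psi_k(V)\ge F(V)-2\theta$, and $\min(F,\Psi_k)$ equals $\Psi_k$ clipped to $[F-2\theta,F]$.

Suppose that $|P-V|\le L\delta$. Then $|F_w^P-F_w|\le L\delta$ throughout (6). Imagine that the samples are drawn at every inner cube. Call a repetition *good* if the following sample means are all within $\delta/(8H)$ of their true means:

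- that of $F_w(\ell')-F_w^P(\ell')$, for every inner cube and every $\ell'$;
- that of $\sum_a\hat\mu_i(a)(V-P)(i,a)$.

These quantities do not involve $\hat V$. By Hoeffding's inequality, a repetition fails to be good with probability at most $K^{O(1)}\exp(-L/(128H^2))=o(1)$. Thus a majority of the repetitions are good, except with probability $2^{-\Omega(D^2)}$.

In a good repetition with accurate subcalls, induction through (6) gives $|\hat F-F(V)|\le3\delta/8$. This suffices if $X_v$ is empty. It also suffices if $\delta>4\theta$, because the error after clipping is then at most $3\delta/8+2\theta\le\delta$.

Now let $\delta\le4\theta$. We have $|\hat\Psi-G_k(\hat\mu;V)|\le3\delta/8$. Each $\bar\mu_i$ has total mass at most 2, so $\Delta(\mu,\hat\mu)\ge\frac\tau4\operatorname{avg}_i\|\mu_i-\hat\mu_i\|_1^2$. By (5), every $\mu\in X_v$ satisfies

$$G_k(\hat\mu;V)-G_k(\mu;V)\le\frac\delta8+\operatorname{avg}_i\Big(L\delta\|\mu_i-\hat\mu_i\|_1-\frac\tau4\|\mu_i-\hat\mu_i\|_1^2\Big)\le\frac\delta8+\frac{L^2\delta^2}\tau\le\frac{5\delta}8.$$

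Therefore $|\hat\Psi-\Psi_k(V)|\le\delta$. Clipping is 1-Lipschitz in the maximum norm of its arguments, so the repetition has error at most $\delta$. So does the median.

The forest has $2^{O(D)}$ nodes. The Estimate calls belonging to one Commit, or to one root estimate, form a tree of depth at most $J$ and degree $K^{O(1)}$. There are thus $2^{O(D)}$ calls in all. A union bound and induction from the terminal nodes finish the proof. ∎

## A.8 Proof of Lemma 7

The states of adjacent level-0 cubes can be coupled to agree on their common face. Under this coupling, $|Z_B-Z_{B'}|=O(r_0)$ always. Their quantiles therefore also differ by $O(r_0)$. So $g'$ is $O(1)$-Lipschitz, and $|g'-z_B|=O(r_0)$ on $B$.

Also $|g-g'|=O(r)$. The quantity in the lemma is therefore always $O(1)$, and inaccurate runs contribute $o(1)$ by Lemma 6.

Consider an accurate run. The states of Lemma 5 are feasible in (7). Their boundary term is within $O(r_0/r)$ of that of $h^*$. Thus the minimum of (7) is at most $opt(Q,g)+\varepsilon'+err+o(1)$.

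Let $h_B$ be an optimal labeling for $(B,a)$, with $a\sim\mu_B$. Combine these by Lemma 3 into $h$, using the same $\omega$ as the algorithm. Across a common face $e$, the function $\sigma_e$ has the same distribution on both sides, so

$$W(h(x),h(y))\le\mathbb E|h_B(x)-\sigma_e(x)|+\mathbb E|h_{B'}(y)-\sigma_e(y)|.$$

These terms are already included in $opt(B,a)$ and $opt(B',a')$. On $\partial Q$, use the triangle inequality through $\sigma_e$. By Lemma 4, $\mathbb E_\omega\,cost_Q(h;g)$ is then at most the minimum of (7) plus $o(1)$.

Finally, $\mathbb E_\omega|h(x)-z_B|=W(h_B(x),Z_B)$. Since $opt(B,a)\le C_0$, this is $O(r_0)$ on average over each face of $B$. Consequently, the sum of $|h-g'|$ over all faces of all the cubes $Q'$ has mean $O(r^dr_0/r')=o(r^d)$. Use $h$ to bound each $opt(Q',g')$, and use $|g-g'|\le|g-h|+|h-g'|$ on $\partial Q$. ∎

## A.9 Proof of Lemma 8

A call at $(v,k)$ needs $\phi_k(v)$ and $\mu_{k-1}(v)$. These are determined by the stage-$(k-1)$ commits at $v$, its parent and its siblings. Every dependency is therefore of one of five types:

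1. a sampled estimate of a child, with precision $\delta/4$;
2. a crude estimate of a child, with precision $L\delta$;
3. an estimate of a child of a rough node, with precision $\delta/2$;
4. an estimate of a child made by a Commit, with precision $\gamma$;
5. a Commit of the preceding stage, at the same level or one level up.

A call has at most $D^2(m^H+m)KD^{O(1)}=K^{1+o(1)}$ dependencies of type 1, since $\log m/\log M\to0$. It has $K^{O(1)}$ dependencies of the other types.

Consider any chain of dependencies from a root estimate. It has at most $R$ steps of type 5, and hence at most $R$ of type 4. Only type 5 can move up, so there are at most $J+R$ downward steps.

A step of type 3 increases the number of rough proper ancestors. This number is at most $D^{0.9}$. Only type 5 can decrease it, and by at most one. So there are at most $D^{0.9}+R$ steps of type 3.

The chain contains at most $R+1$ maximal runs of Estimate calls. Each run starts at precision $\gamma$, and ends at the latest when the precision reaches $D$. Steps of types 1 and 3 divide the precision by at most 4. The number of steps of type 2 is therefore at most

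$$\frac{(R+1)\log(LD/\gamma)+2(J+R)}{\log L}=o(J).$$

Thus a chain has at most $J+R$ steps of type 1 and $o(J)$ other steps. The number of chains is at most

$$2^{O(J)}\,K^{(1+o(1))(J+R)}\,K^{o(J)}=K^{(1+o(1))J}\le r^{1+o(1)}.$$

Every requested precision is at least $\gamma4^{-J}$. So the work in one call, apart from its subcalls, is $(K4^J/\gamma)^{O(1)}=r^{o(1)}$. This includes the arithmetic on profiles and prices, which are step functions with $K^{O(1)}$ pieces.

There are $(r/r_0)^{d+1}D^{O(1)}=r^{O(\eta)}$ roots, and the linear program (7) has size $r^{O(\eta)}$. The bound for a round follows. ∎

## A.10 Proof of Theorem 2

Start with $g=0$, and apply rounds recursively while the side exceeds $n^\eta$. Each round replaces $r$ by at most $r^{1-\eta}$, so the recursion has depth at most $t_0=\lceil\eta^{-1}\ln(1/\eta)\rceil$. Every side that occurs is at least $n^{\eta/2}$.

Take $\varepsilon'=\varepsilon/(2t_0+2)$. By Lemmas 2 and 7, the Lipschitz constants at all depths can be fixed in advance.

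On each final cube of side $s\le n^\eta$, minimize the cost over labels within $O(s)$ of the boundary data. This is a minimum cut of size $n^{O(\eta)}$ [16, 17]. By Lemma 2, it loses at most $\varepsilon'$. Lemma 7 and (2) now show that the total expected loss is at most $(t_0+1)\varepsilon'+o(1)\le\varepsilon$ for large $n$. For bounded $n$, use the final step alone.

To obtain the labeling on $S$, process only the cubes that have a site in $S$. By Lemma 8, a cube of side $s$ takes time $s\,n^{O(\eta)}$. Rescaling $\eta$ gives the stated bound. ∎

## A.11 Proof of Theorem 1

Round the costs to multiples of a fixed rational at most $\varepsilon/16$. This changes every objective by at most $\varepsilon NT/8$.

If $T$ is bounded, divide the neighbor grid into boxes of a large constant side and solve GTW exactly on each. Each ignored edge costs at most $\kappa T^2$, so this gives the required error in time $O(N)$. From now on, let $T$ be large.

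Let $n$ be a power of two with $C_1T\le n\le2C_1T$, where $C_1\ge2$ is a constant. Extend the box of series by reflection, to $n$ copies in each of its $d-1$ directions. Use the energy of Lemma 1 at the times $0,\dots,n-1$. The resulting box consists of $n^{d-1}$ copies of the instance. It also consists of $N$ cubes of side $n$.

Take an optimal $\rho$-regular solution, and reflect its labeling from Lemma 1(b). Edges between different copies cost nothing. In each cube, the boundary terms for $g=0$ sum to $O(T^2n^{d-2}+n^{d-1})$.

Apply Theorem 2, with error $\varepsilon_1$, to every cube. Gluing the cubes as in (2) gives a labeling of expected energy at most

$$n^{d-1}OPT_\rho+O\big(NT^2n^{d-2}+Nn^{d-1}\big)+\varepsilon_1Nn^d.$$

All terms of the energy are nonnegative. A uniformly random copy therefore has expected energy at most

$$OPT_\rho+O(NT/C_1+N)+2\varepsilon_1C_1NT.$$

Choose $C_1$ large and then $\varepsilon_1$ small, so that the excess is at most $\varepsilon NT/2$. Compute the labeling on this copy only, and convert it into paths by Lemma 1(a). Together with the rounding of the costs, the expected excess is at most $\varepsilon NT$.

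At each scale $s$, the chosen copy meets $O(Nn/s)$ cubes of side $s$. By Theorem 2, applied with exponent $\eta/2$, the total time is $O(n^{\eta/2}\cdot Nn\log n)=O(NT^{1+\eta})$. ∎
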